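# A short proof that representable monotone operators in finite dimensions are intersections of maximal ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martínez-Legaz and Svaiter proved that, on a nonzero finite dimensional real space, the smallest extension of a monotone operator that is representable by a l.s.c. convex function is the intersection of its maximal monotone extensions. We give a short proof of this theorem, with no distinction of cases. A counterexample would produce a convex cone which contains its polar and on which the duality product is nonnegative. Counting dimensions shows that such a cone equals its orthogonal, and a contradiction follows at once.

**Key words:** monotone operators, convex representations, polar cones.

**Mathematics Subject Classification (2020):** 47H05, 52A20, 52A41.

## 1 Introduction and Motivation

Let $X\neq\{0\}$ be a real Banach space and $\pi(x,x^*):=\langle x,x^*\rangle$ the duality product on $X\times X^*$. If $h\ge\pi$ is convex and lower semicontinuous (l.s.c.), the set where $h=\pi$ is monotone. Sets of this form are called *representable*. Fitzpatrick [3] showed that maximal monotone sets are representable, and it follows that their intersections are too.

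Martínez-Legaz and Svaiter [5, Theorem 31] proved the converse for finite dimensional $X$: the smallest representable set containing a monotone set $A$ is the intersection of the maximal monotone sets containing $A$. They move the point under study to the origin and distinguish three cases, according to the sign there of the Fitzpatrick function of $A$. The negative case requires a proper separation of the domain of this function from an auxiliary set, followed by several subcases. The zero case requires biconjugation and a separate quantitative estimate.

Later, Bueno, Martínez-Legaz and Svaiter [2] obtained the same equality in topological vector spaces, under the additional assumption that the convex hull of $A$ is not monotone. Without some such assumption, the equality can fail in infinite dimensions; see Voisei and Zălinescu [9, Proposition 9 and Remark 4]. We believe that the first counterexample is due to Simons [7]. We have not had access to the proofs in [2] and [7], and the proof in [5] is the only one of the full finite dimensional theorem known to us.

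Here we replace the case analysis by a single argument. We show that, in finite dimensions, an affine function lying below $\pi$ on $A$ also lies below $\pi$ on the intersection of the maximal monotone extensions of $A$ (Proposition 4). The theorem (Theorem 5, Section 4) follows by taking a supremum. The main point is that the cone defined in (8) contains its own polar. Apart from linear algebra and Zorn's Lemma, we use only the two textbook facts stated at the end of Section 2. No result on monotone operators is assumed.

## 2 Basic Definitions and Results

Write $Z:=X\times X^*$. As in Simons' theory of positive sets [7], we regard $\pi$ as a quadratic form on $Z$. Its associated bilinear form,
$$[(x,x^*),(y,y^*)]:=\langle x,y^*\rangle+\langle y,x^*\rangle ,$$
is symmetric and nondegenerate. For $z,w\in Z$ and $t\in\mathbb R$,
$$[z,z]=2\pi(z),\qquad \pi(z+tw)=\pi(z)+t[z,w]+t^2\pi(w). \tag{1}$$

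The following notation comes from [5]. The *monotone polar* of $A\subset Z$ is
$$A^\mu:=\{z\in Z\mid \pi(z-a)\ge0,\ \forall a\in A\}.$$
The set $A$ is *monotone* if $A\subset A^\mu$, that is, if
$$[a,b]\le\pi(a)+\pi(b),\qquad\forall a,b\in A. \tag{2}$$
In this case, $A\cup\{z\}$ is monotone exactly when $z\in A^\mu$. Hence the *maximal monotone* sets are those with $A=A^\mu$. We write $\mathbf M(A)$ for the family of maximal monotone sets containing $A$. By Zorn's Lemma, it is nonempty whenever $A$ is monotone.

Let $\mathcal F$ be the family of l.s.c. convex functions $h:Z\to\mathbb R\cup\{+\infty\}$ with $h\ge\pi$. A set is *representable* if it has the form
$$L(h):=\{z\in Z\mid h(z)=\pi(z)\}$$
for some $h\in\mathcal F$. The *representable closure* $\mathrm{cl}_{\mathcal R}(A)$ of a monotone set $A$ is the intersection of the representable sets containing $A$. The *Fitzpatrick function* of $A$ is
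$$\varphi_A(z):=\sup_{a\in A}\big([z,a]-\pi(a)\big)=\pi(z)-\inf_{a\in A}\pi(z-a). \tag{3}$$

The next two propositions are known [3, 5]. We include their proofs for completeness.

**Proposition 1** *Representable sets are monotone. The intersection of a nonempty family of maximal monotone sets is representable.*

**Proof.** If $h\in\mathcal F$ and $a,b\in L(h)$, then
$$\pi(a-b)=2\pi(a)+2\pi(b)-4\pi\big(\tfrac{a+b}2\big)\ge 2h(a)+2h(b)-4h\big(\tfrac{a+b}2\big)\ge0 .$$
If $B=B^\mu$, then, by (3), $\varphi_B=\pi$ on $B$ and $\varphi_B>\pi$ outside $B$. So, for a nonempty family $\{B_i\}$ of maximal monotone sets, $h:=\sup_i\varphi_{B_i}$ satisfies $h\ge\pi$, with equality exactly on $\bigcap_iB_i$. Being a supremum of continuous affine functions, $h$ is convex and l.s.c. ■

**Proposition 2** *If $A\subset Z$ is monotone, then $A^{\mu\mu}=\bigcap_{B\in\mathbf M(A)}B$.*

**Proof.** A point $z$ lies in $A^\mu$ if and only if $A\cup\{z\}$ is monotone, hence if and only if $z$ lies in some $B\in\mathbf M(A)$. Thus $A^\mu=\bigcup_{B\in\mathbf M(A)}B$. Take monotone polars and use $B^\mu=B$. ■

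By a *convex cone* we mean a set $K\subset Z$ which contains $0$ and is stable under sums and multiplication by positive scalars. It need not be closed. Its *polar* and its *orthogonal* are
$$K^\circ:=\{u\in Z\mid [u,z]\le0,\ \forall z\in K\},\qquad K^\perp:=\{u\in Z\mid [u,z]=0,\ \forall z\in K\}.$$

When $X$ is finite dimensional, every linear functional on $Z$ has the form $[w,\cdot\,]$, and the following standard facts hold.

* **(F1)** Every l.s.c. convex function $h:Z\to\mathbb R\cup\{+\infty\}$ is the pointwise supremum of its affine minorants [6, Theorem 12.1].
* **(F2)** For every convex cone $K\subset Z$, the bipolar $K^{\circ\circ}$ is the closure $\overline K$ [6, Theorem 14.1].

## 3 Cones Containing Their Polars

The following lemma contains the dimension count on which the theorem rests.

**Lemma 3** *Let $X$ be finite dimensional and $K\subset Z$ be a convex cone. If $\pi\ge0$ on $K$ and $K^\circ\subset K$, then $K=K^\perp$.*

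**Proof.** Take $u\in K^\circ$ and $z\in K$. Since $u$ also belongs to $K$, we have $2\pi(u)=[u,u]\le0$ and, for $t>0$,
$$0\le\pi(u+tz)\le t[u,z]+t^2\pi(z).$$
Dividing by $t$ and letting $t\downarrow0$ gives $[u,z]\ge0$, hence $[u,z]=0$. Thus $K^\circ=K^\perp$. By (F2), $\overline K$ is the subspace $K^{\perp\perp}$, and
$$K^\perp\subset K\subset\overline K=K^{\perp\perp}. \tag{4}$$

Identify $X$ and $X^*$ with $\mathbb R^n$ by means of dual bases. Since $\pi\ge0$ on $\overline K$, this subspace meets the $n$-dimensional subspace $\{(x,-x)\mid x\in\mathbb R^n\}$ only at $0$. Therefore
$$\dim K^{\perp\perp}\le n,\qquad \dim K^\perp=2n-\dim K^{\perp\perp}\ge n,$$
and the inclusions in (4) are equalities. ■

This lemma is akin to the fact that convex maximal monotone sets are affine [1, 4]. Monotone subspaces containing their orthogonal were studied in [8] and [9, Section 4].

## 4 The Representable Closure in the Finite Dimensional Case

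Two devices in the next proof are taken from [5]: the translation to the origin, and the shrinking of a vector until it enters $A^\mu$ (Propositions 26 and 28 there). The vector $\hat b$ in Step 2 is related to the convex combination used in [5, Proposition 29].

**Proposition 4** *Let $X\ne\{0\}$ be finite dimensional, $A\subset Z$ be monotone and $\ell:Z\to\mathbb R$ be affine. If $\ell\le\pi$ on $A$, then $\ell\le\pi$ on $A^{\mu\mu}$.*

**Proof.** Suppose that $\ell(p)>\pi(p)$ for some $p\in A^{\mu\mu}$. Replace $A$ by $A-p$, and $\ell$ by the affine function $z\mapsto\ell(z+p)-[z,p]-\pi(p)$. This replaces $A^{\mu\mu}$ by $A^{\mu\mu}-p$ and, by (1), $\ell-\pi$ by $(\ell-\pi)(\cdot+p)$. So we may assume that $p=0$. Then $\ell=[w,\cdot\,]+\varepsilon$ with $w\in Z$ and $\varepsilon>0$, and
$$[w,a]\le\pi(a)-\varepsilon,\qquad\forall a\in A. \tag{5}$$
The relation $0\in A^{\mu\mu}$ means that
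$$\pi\ge0\quad\text{on }A^\mu. \tag{6}$$
In particular,
$$\pi\ge0\quad\text{on }A. \tag{7}$$
Also $A\neq\emptyset$, by (6), because $\emptyset^\mu=Z$ and $\pi$ takes negative values. Define
$$K:=\{z\in Z\mid \text{there is }M\ge0\text{ such that }[z,a]\le M\pi(a)\text{ for all }a\in A\}. \tag{8}$$
This is a convex cone, and $w\in K$ by (5).

*Step 1: $\pi\ge0$ on $K$.* Take $z\in K$, with constant $M$, and put $y:=z+\delta w$, where $\delta>0$. By (5),
$$[y,a]\le(M+\delta)\pi(a)-\delta\varepsilon,\qquad\forall a\in A.$$
Choose $t>0$ so small that $t(M+\delta)\le1$ and $\delta\varepsilon+t\pi(y)\ge0$. By (1) and (7), for every $a\in A$,
$$\pi(ty-a)\ge\big(1-t(M+\delta)\big)\pi(a)+t\big(\delta\varepsilon+t\pi(y)\big)\ge0 .$$
Hence $ty\in A^\mu$, and $\pi(y)\ge0$ by (6). Letting $\delta\downarrow0$ gives $\pi(z)\ge0$.

*Step 2: for each $b\in A$, the vector $\hat b:=\varepsilon b+\pi(b)w$ belongs to $K$.* By (2), (5) and (7), for every $a\in A$,
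$$[\hat b,a]\le\varepsilon\big(\pi(a)+\pi(b)\big)+\pi(b)\big(\pi(a)-\varepsilon\big)=\big(\varepsilon+\pi(b)\big)\pi(a).$$

*Step 3: $K^\circ\subset K$.* If $u\in K^\circ$, then, for every $a\in A$,
$$\varepsilon[u,a]+\pi(a)[u,w]=[u,\hat a]\le0 .$$
So $u\in K$, with $M=-[u,w]/\varepsilon\ge0$.

By Lemma 3, $K=K^\perp$. Thus $K$ is a subspace on which $[\cdot,\cdot]$ vanishes. Take $a\in A$. Since $\hat a$ and $w$ lie in $K$, so does $a$. Hence $[w,a]=\pi(a)=0$, which contradicts (5). ■

**Theorem 5 (Martínez-Legaz and Svaiter [5])** *If $X\neq\{0\}$ is finite dimensional, then every monotone set $A\subset X\times X^*$ satisfies*
$$\mathrm{cl}_{\mathcal R}(A)=A^{\mu\mu}=\bigcap_{B\in\mathbf M(A)}B .$$

**Proof.** The second equality is Proposition 2. Together with Proposition 1, it shows that $A^{\mu\mu}$ is a representable set containing $A$. So $\mathrm{cl}_{\mathcal R}(A)\subset A^{\mu\mu}$.

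Conversely, take $h\in\mathcal F$ with $A\subset L(h)$. Each affine minorant of $h$ lies below $\pi$ on $A$, hence on $A^{\mu\mu}$, by Proposition 4. By (F1), $h\le\pi$ on $A^{\mu\mu}$, that is, $A^{\mu\mu}\subset L(h)$. Intersecting over all such $h$ gives $A^{\mu\mu}\subset\mathrm{cl}_{\mathcal R}(A)$. ■

**Corollary 6** *If $X\ne\{0\}$ is finite dimensional, a subset of $X\times X^*$ is representable if and only if it is the intersection of a nonempty family of maximal monotone sets.*

**Proof.** A representable set is monotone and equals its representable closure, so Theorem 5 applies. The converse is part of Proposition 1. ■

**Remark 7** The known failure of the theorem in infinite dimensions can be traced to the dimension count in Lemma 3. Let $X=X^*=\ell^2$ and $S(u_1,u_2,\dots):=(u_2,u_3,\dots)$. Put
$$\Gamma u:=(u+Su,\,u-Su),\qquad A:=\{\Gamma u\mid u_1=1\}.$$
Since $\pi(\Gamma u)=u_1^2$, the closed affine set $A$ is represented by the function equal to $1$ on $A$ and $+\infty$ elsewhere. A point $(r+s,r-s)$ lies in $A^\mu$ if and only if
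$$(r_1-1)^2+\|Sr-v\|^2-\|s-v\|^2\ge0,\qquad\forall v\in\ell^2 .$$
The left-hand side is affine in $v$, so this holds if and only if $s=Sr$. Hence $A^\mu=\Gamma(\ell^2)$ and $0\in A^{\mu\mu}\setminus A$. Here (5) holds with $w=0$ and $\varepsilon=1$, and Steps 1–3 and (4) remain valid. However, $K=\Gamma(\ell^2)$ is strictly larger than $K^\perp=\{\Gamma u\mid u_1=0\}$.

## 5 Pre-maximal Monotone Operators

In [5], a monotone set with exactly one maximal monotone extension is called *pre-maximal monotone*. Proposition 4 also gives a direct route to the finite dimensional characterization of these sets by their Fitzpatrick functions [5, Proposition 40].

**Proposition 8** *Let $X\neq\{0\}$ be finite dimensional and $A\subset Z$ be monotone. Then $\varphi_A=\varphi_{A^{\mu\mu}}$. Moreover, $A$ is pre-maximal monotone if and only if $\varphi_A\ge\pi$.*

**Proof.** For $z\in Z$ and $c\in\mathbb R$, the inequality $\varphi_A(z)\le c$ says that $[z,\cdot\,]-c\le\pi$ on $A$. By Proposition 4 and the inclusion $A\subset A^{\mu\mu}$, this is equivalent to $\varphi_{A^{\mu\mu}}(z)\le c$. The first assertion follows.

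If $\mathbf M(A)=\{B\}$, then $A^{\mu\mu}=B$ by Proposition 2. So $\varphi_A=\varphi_B$, and $\varphi_B\ge\pi$ as in the proof of Proposition 1. Conversely, if $\varphi_A\ge\pi$, then $\varphi_A\in\mathcal F$ and, by (3), $A^\mu=L(\varphi_A)$. By Proposition 1, $A^\mu$ is monotone. It contains every $B\in\mathbf M(A)$, so each such $B$ equals $A^\mu$. ■
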